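\documentclass[11pt]{article}
\usepackage[margin=26mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\Hb}{\mathbb{H}}
\newcommand{\R}{\mathscr{R}}
\newcommand{\hR}{\hat{\mathscr{R}}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\OP}{O_{\mathbb{P}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{On the optimal transfer of convergence rates from the autocovariances
to the autocorrelation operator in functional autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the autocorrelation operator of an autoregressive
Hilbertian process can be recovered from autocovariance estimators about which
only an error bound is known. The main tool is an explicit estimator satisfying
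an oracle inequality for all the singular values of its error at once. For every
process and every pair of Schatten norms, one for the input error and one for the
loss, the resulting procedure is optimal up to constants. No source condition or
spectral decay assumption is needed for this. Under source conditions of any
order we obtain the exact exponent, without logarithmic factors. In particular,
the rate $\gamma_n^{1/4}$ of Caponera and Panaretos becomes $\gamma_n^{1/2}$
under weaker hypotheses, and this cannot be improved. In a whole range of
Schatten indices, the new rates are polynomially faster than the worst-case rate
of any spectral filter, Tikhonov regularization and truncation included.
\end{abstract}

\noindent\textbf{AMS subject classifications:} Primary 62M10; secondary 62G05, 47A52.\\
\textbf{Keywords:} functional time series, oracle inequality, Schatten norm, source condition.

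\tableofcontents

\section{Introduction}

Throughout, $\Hb$ is a real, separable, infinite-dimensional Hilbert space, and
$\mathcal L(\Hb)$ is the algebra of bounded operators on $\Hb$, with norm
$\|\cdot\|_\infty$. An ARH(1) process \cite{bosq} is the stationary solution of
\[
X_t=\rho(X_{t-1})+\varepsilon_t,\qquad t\in\mathbb Z,
\]
where the $\varepsilon_t$ are i.i.d., centred and square integrable, and
$\sum_j\|\rho^j\|_\infty^2<\infty$. Writing $u\otimes v=\langle\cdot,v\rangle u$,
the autocovariances $\R_h=\mathbb E[X_h\otimes X_0]$ are trace class and satisfy
\begin{equation}\label{eq:YW}
\R_{-1}=\R_1^*=\R_0\rho^*.
\end{equation}
We assume that $\rho$ is compact and that $\R_0$ is injective. Then \eqref{eq:YW}
determines $\rho$, but not continuously, so it must be regularized.

The traditional remedy is projection onto leading empirical eigenvectors
\cite{bosq,guillas,mas}. Caponera and Panaretos \cite{CP} separated the
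regularization from the sampling scheme. They start from \emph{arbitrary}
estimators with $\|\hR_h-\R_h\|_p^2=\OP(\gamma_n)$, $h=0,1$, in a Schatten norm.
If $\rho^*=\R_0w$ with $\|w\|_p<\infty$, they show that a Tikhonov estimator has
squared error $\OP(\gamma_n^{1/4})$ in the same norm. Sharper results exist for
Hilbertian losses. For fully observed curves and $\rho^*=\R_0^\nu w$ with $w$
Hilbert--Schmidt, Zhao \cite{zhao} obtains the squared Hilbert--Schmidt rate
$n^{-\nu/(\nu+1)}$ for $\nu\le1$. General spectral filters for operator regression
are studied in \cite{MMS}, and Mas and Roche \cite{MR} give minimax prediction
rates under complete observation. For deterministic inverse problems in a Hilbert
space, the exponent $\nu/(\nu+1)$ is classical, also with a perturbed operator
\cite{EHN,vainikko}, and so are oracle inequalities for the choice of a single
regularization parameter \cite{RH}.

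The aim of this paper is to find the best possible result in the framework of
\cite{CP}, allowing three different Schatten norms for the input error, the source
condition and the loss. One regularization parameter turns out not to be enough.
We construct an estimator for which each singular value of the error has its own
optimal balance between bias and noise (Theorem~\ref{th:sv}). This leads to
matching upper and lower bounds for each individual process
(Theorem~\ref{th:opt}), and to the exact exponent under source conditions
(Theorem~\ref{th:rate}). Spectral filters cannot in general reach this exponent
(Proposition~\ref{prop:filter}). We are not aware of earlier versions of
Theorems~\ref{th:sv} and~\ref{th:opt}, or of the exact exponent for general indices.

Several ingredients are borrowed. We use variants of Morozov's discrepancy
principle \cite{EHN}, of the Davis--Kahan argument \cite[Chapter VII]{bhatia}, and
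of the selection rules of Lepski \cite{lepski} and Goldenshluger and Lepski
\cite{GL}. The optimal recovery viewpoint, and exponents with two regimes, have a
sequence space precedent in \cite{DJKP}. Several regularization levels are also
used in \cite{JLBY}, where they are attached to a known basis of the output space.
Here they are attached to singular value indices, and no basis is known.

\paragraph{Additional notation}
Singular values are indexed from zero:
$s_k(T)=\inf\{\|T-F\|_\infty:\operatorname{rank}F\le k\}$ for $k\ge0$. We set
$\|T\|_p=\|(s_k(T))_k\|_{\ell_p}$ for $0<p\le\infty$, and $\Sch_p$ is the set of
compact $T$ with $\|T\|_p<\infty$. We constantly use $s_k(T^*)=s_k(T)$ and the Ky Fan
inequalities
\begin{equation}\label{eq:fan}
s_{j+k}(S+T)\le s_j(S)+s_k(T),\qquad s_{j+k}(ST)\le s_j(S)s_k(T).
\end{equation}
The eigenvalues of $\R_0$ are $\lambda_0\ge\lambda_1\ge\dots>0$, with orthonormal
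eigenvectors $\varphi_j$, and
$Q_u=\sum_{\lambda_j\le u}\varphi_j\otimes\varphi_j$. A dagger denotes the
Moore--Penrose inverse, and $x_+=\max(x,0)$.

\section{Results}

Let $\hR_0$ and $\hR_1$ be estimators of $\R_0$ and $\R_1$, and put
\[
\hR_{-1}=\hR_1^*,\qquad E_0=\hR_0-\R_0,\qquad E_1=\hR_1-\R_1 .
\]
The operator $\hR_0$ is self-adjoint and may have negative eigenvalues. In the
upper bounds we take it to have finite rank $N\ge1$. This costs nothing: an element
of $\Sch_q$ is approximated arbitrarily well in $\Sch_q$ by its spectral
truncations, and none of our bounds depends on $N$.

Order the nonzero eigenvalues of $\hR_0$ as $|\hat\mu_1|\ge\dots\ge|\hat\mu_N|$,
and let $\Pi_j$ project onto the first $j$ eigenvectors, with $\Pi_0=0$. The usual
projection estimators of $\rho^*$ are $B_j=\hR_0^\dag\Pi_j\hR_{-1}$. For $k\ge0$
and $\zeta\ge0$ let
\[
J(k,\zeta)=\min\big\{0\le j\le N:\ s_{7k}\big((\Pi_N-\Pi_j)\hR_{-1}\big)\le2\zeta\big\}.
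\]
This is a discrepancy principle that ignores the $7k$ largest singular values of
the residual. Put $k_m=2^m-1$, and let $L$ be the least integer with $k_L\ge N$.
Given thresholds $z=(z_0,\dots,z_L)$, we proceed as follows.
\begin{enumerate}
\item Compute $T_m=B_{J(k_m,z_m)}$ for $0\le m\le L$.
\item Put $v_m=\max_{m\le i<j\le L}s_{34k_j}(T_j-T_i)$ for $m<L$, and $v_L=0$.
Set $m_0=0$. While $m_i<L$, let $m_{i+1}$ be the least $m>m_i$ with $v_m\le v_{m_i}/2$.
\item Obtain $S_i$ from $D_i=T_{m_{i+1}}-T_{m_i}$ by \emph{deleting} the
$34k_{m_{i+1}}$ leading terms of its singular value decomposition, and set
\[
\hat\Phi_z=T_0+\sum_iS_i .
\]
\end{enumerate}
Ties, here and below, are broken by a fixed measurable rule.

The size of the input error is described by the nonincreasing sequence
\[
e_k=s_k(E_1)+s_k(\rho)\,\bar s_k,\qquad
\bar s_k=\frac1{(k+1)^2}\sum_{j=0}^k(2j+1)s_j(E_0),
\]
where $\bar s_k$ is a weighted average of $s_0(E_0),\dots,s_k(E_0)$. The best
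balance between bias and noise for the $k$-th singular value is
\[
\omega_k(\zeta)=\inf_{u>0}\Big\{s_k(Q_u\rho^*)+\frac\zeta u\Big\}.
\]
The best cut-off $u$ varies with $k$. Nevertheless, one estimator achieves all of
these balances.

\begin{theorem}\label{th:sv}
Let $(\eta_k)_{k\ge0}$ be nonincreasing with $\eta_k\ge e_k$ for all $k$, and let
$z_m=\eta_{k_m}$. Then
\[
s_{238k}(\hat\Phi_z-\rho^*)\le325\,\omega_k(\eta_k)\qquad\text{for every }k\ge0 .
\]
\end{theorem}

Usually one knows a bound on a norm of the input error, and not on each singular
value. Fix $1\le p,q\le\infty$ and define
\[
\Delta_q=\|E_1\|_q+\min\big\{\|\rho\|_\infty\|E_0\|_q,\ \|\rho\|_q\|E_0\|_\infty\big\}.
\]
Given $\delta>0$, intended as a bound on $\Delta_q$, we select $z$ from the data.
For $q=\infty$, let $\mathcal Z=\{(\delta,\dots,\delta)\}$. For $q<\infty$, let
$\mathcal Z$ consist of the vectors
\[
z_m=\delta\min_{i\le m}\Big(\frac{4h_i}{(L+1)2^i}\Big)^{1/q},\qquad
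h_0,\dots,h_L\in\{0,1,2,\dots\},\quad\sum_ih_i\le2(L+1).
\]
There are at most $\binom{3(L+1)}{L+1}\le(4N)^3$ of them. With $\vee$ the
coordinatewise maximum, set
\begin{equation}\label{eq:GL}
\hat\Phi(\delta)=\hat\Phi_{\hat z},\qquad
\hat z\in\operatorname*{arg\,min}_{z\in\mathcal Z}\ \max_{z'\in\mathcal Z}
\|\hat\Phi_z-\hat\Phi_{z\vee z'}\|_p .
\end{equation}
This estimator uses only $\hR_0,\hR_1,p,q,\delta$, and the number of singular value
decompositions it requires is polynomial in $N$. Its error is governed by
\[
\Omega(\delta)=\sup\Big\{\big\|(\omega_k(\eta_k))_k\big\|_{\ell_p}:\
\eta_0\ge\eta_1\ge\dots\ge0,\ \|\eta\|_{\ell_q}\le\delta\Big\}.
\]
To express optimality at a given process, let $\mathcal N(\R_0,\rho)$ be the class of
Gaussian ARH(1) processes that have the same covariance $\R_0$ and whose
autocorrelation $\tilde\rho$ is at least as regular as $\rho$, in the sense that
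\[
s_k(Q_u\tilde\rho^*)\le s_k(Q_u\rho^*)\qquad\text{for all }k\ge0,\ u>0 .
\]

\begin{theorem}\label{th:opt}
Let $1\le p,q\le\infty$, $\rho\in\Sch_p$ and $\delta>0$.
\begin{enumerate}
\item[(a)] If $\Delta_q\le\delta$, then
$\|\hat\Phi(\delta)-\rho^*\|_p\le C\,\Omega(\delta)$, with $C$ an absolute constant.
The same bound holds for every process in $\mathcal N(\R_0,\rho)$. Moreover,
$\Omega(\delta)\to0$ as $\delta\to0$.
\item[(b)] Let $F$ be any map from pairs of operators to operators, possibly
depending on $\R_0,\rho,\delta$. There are a process in $\mathcal N(\R_0,\rho)$, with
autocorrelation $\tilde\rho$, and a pair $(\hR_0,\hR_1)$ satisfying
$\Delta_q\le\delta$ for that process, such that
\[
\|F(\hR_0,\hR_1)-\tilde\rho^*\|_p\ge\frac{\Omega(\delta)}{9\max(1,\|\rho\|_\infty)} .
\]
One may require either that $\hR_0$ has finite rank or that $\hR_0=\R_0$.
\end{enumerate}
\end{theorem}

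Explicit rates follow by evaluating $\Omega$ under a source condition.

\begin{condition}[Source condition]\label{cond}
For some $\nu>0$, $1\le r\le\infty$ and $a\ge1$ with $a\nu+1/r>1/p$, we have
$\rho^*=\R_0^\nu w$ with $w\in\mathcal L(\Hb)$, $\|w\|_r<\infty$, and $\R_0\in\Sch_{1/a}$.
\end{condition}

\begin{remark}
Since $\R_0$ is trace class, the choice $a=1$ imposes nothing on its spectrum.
Larger values of $a$ only record the benefit of faster decay when it is present.
The condition of \cite{CP} is the case $\nu=a=1$, $r=p$.
\end{remark}

\begin{theorem}\label{th:rate}
Let $1\le p,q\le\infty$, assume Condition~\ref{cond}, let $0<\gamma_n\to0$, and put
\begin{equation}\label{eq:theta}
\theta=\min\left\{\frac{\nu}{\nu+1},\ \frac{a\nu+1/r-1/p}{a(\nu+1)+1/r-1/q}\right\}.
\end{equation}
\begin{enumerate}
\item[(a)] For every $\delta>0$ with $\Delta_q\le\delta$,
\[
\|\hat\Phi(\delta)-\rho^*\|_p\le
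4C\,\|w\|_r^{1-\theta}\,\|\R_0\|_{1/a}^{\nu-\theta(\nu+1)}\,\delta^\theta .
\]
\item[(b)] Suppose that $\|E_1\|_q^2=\OP(\gamma_n)$ and $\|E_0\|_q^2=\OP(\gamma_n)$.
If $\rho\in\Sch_q$, the latter may be weakened to $\|E_0\|_\infty^2=\OP(\gamma_n)$.
Put $\Psi_i=\hat\Phi(2^i\gamma_n^{1/2})$, and let $\hat\jmath$ be the least $j\ge0$
such that $\|\Psi_j-\Psi_i\|_p\le2^i\gamma_n^{\theta/2}$ for all $i>j$. Then
\[
\|\Psi_{\hat\jmath}-\rho^*\|_p^2=\OP(\gamma_n^\theta).
\]
\item[(c)] Let $F_n$ be arbitrary maps and let $0<b_n=o(\gamma_n^\theta)$. There are a
Gaussian ARH(1) process, not depending on $n$ and satisfying Condition~\ref{cond},
and operators $\hR_{1,n}$ with $\|\hR_{1,n}-\R_1\|_q^2\le\gamma_n$, such that
\[
\limsup_{n\to\infty}\ b_n^{-1}\|F_n(\R_0,\hR_{1,n})-\rho^*\|_p^2=\infty .
\]
\end{enumerate}
\end{theorem}

The estimator in (a) needs a bound on the input error but no knowledge of $\nu,r,a$
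or $w$. The one in (b) needs only the order $\gamma_n$, but uses $\theta$. Under the
hypotheses of \cite[Theorem 1]{CP} we have $\theta=1/2$ and $\rho\in\Sch_1$. The rate
$\gamma_n^{1/4}$ therefore becomes $\gamma_n^{1/2}$, this is optimal, and the rate of
$\hR_0$ is needed only in operator norm.

\begin{remark}
When $\nu=1$ and $p=q=r$, the upper bound $\gamma_n^{1/2}$ alone also follows from a
classical computation. The error of the Tikhonov estimator
$(\hR_0^2+\alpha I)^{-1}\hR_0\hR_{-1}$ equals
\[
(\hR_0^2+\alpha I)^{-1}\big\{\hR_0(E_1^*-E_0\rho^*)-\alpha\hR_0w+\alpha E_0w\big\}.
\]
Its $p$-norm is at most
$\Delta_p/(2\sqrt\alpha)+\|w\|_p(\sqrt\alpha/2+\|E_0\|_\infty)$, and one takes
$\alpha=\gamma_n^{1/2}$. The next result shows that Theorem~\ref{th:rate} cannot be
obtained in general by such means, even with a filter chosen by an oracle.
\end{remark}

\begin{proposition}\label{prop:filter}
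Let $a=1$ and $\nu+1/r>1/p$, and put
\[
\nu'=\nu-(1/p-1/r)_+,\qquad\theta'=\frac{\nu'}{\nu'+1+(1/p-1/q)_+}.
\]
There is $c=c(\nu)>0$ such that, for each $\delta\in(0,1]$, some Gaussian ARH(1)
process with $\rho^*=\R_0^\nu w$, $\|w\|_r\le1$, $\|\R_0\|_1\le1$ and some $\hR_1$ with
$\|E_1\|_q\le\delta$ satisfy
\[
\|f(\R_0)\hR_{-1}-\rho^*\|_p\ge c\,\delta^{\theta'}
\quad\text{for every bounded function }f .
\]
If $p$ lies strictly between $q$ and $r$, then $\theta'<\theta$.
\end{proposition}

For $\nu=a=1$, the exponents of $\gamma_n$ in the squared error compare as follows.
A dash means that the hypotheses of \cite{CP} are not met.
\begin{center}
\begin{tabular}{ccc|ccc}
input $q$ & loss $p$ & source $r$ & \cite{CP} & any filter, at most & optimal\\\hline
$p$ & $p$ & $p$ & $1/4$ & $1/2$ & $1/2$\\
$\infty$ & $1$ & $1$ & -- & $1/3$ & $1/3$\\
$\infty$ & $2$ & $1$ & -- & $2/5$ & $1/2$\\
$2$ & $4$ & $\infty$ & -- & $3/7$ & $1/2$\\
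$1$ & $2$ & $\infty$ & -- & $1/3$ & $1/2$
\end{tabular}
\end{center}

\begin{remark}
Optimality refers to the framework of \cite{CP}, in which only the size of the input
error is known. A particular sampling scheme may give the error more structure and
allow faster rates. The numerical constants are large and have not been optimized.
\end{remark}

We close this section with the two sampling schemes treated in \cite{CP}, taking $\nu=a=1$.

\begin{example}[Complete observation]
If $\mathbb E\|X_0\|^4<\infty$, the sample autocovariances of $X_1,\dots,X_n$ satisfy
$\mathbb E\|E_h\|_2^2=O(n^{-1})$ for $h=0,1$ \cite[Theorems 4.1 and 4.7]{bosq}. Thus
$q=2$ and $\gamma_n=n^{-1}$. For $r=p\ge2$ the squared error is $\OP(n^{-1/2})$,
against $n^{-1/4}$ in \cite{CP}; for $p=2$ this is the rate of \cite{zhao}. For
$p\ge4$ the rate $n^{-1/2}$ holds as soon as $w$ is bounded. For $r=p=1$ we obtain
the squared trace norm rate $n^{-2/5}$, without any trace norm rate for the
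autocovariances.
\end{example}

\begin{example}[Sparse and noisy observation]
Suppose that each of $n$ periodic curves of Sobolev order $\sigma>1$ is observed with
noise at $m$ points. As in \cite[Example 2]{CP}, which draws on \cite{CFSP}, suppose
that smoothing yields $\|E_h\|_2^2=\OP(\gamma_n)$ with
$\gamma_n=(nm/\log n)^{-2\sigma/(2\sigma+1)}+n^{-1}$. If $r=p\ge2$, or if $r=\infty$
and $p\ge4$, then
\[
\|\Psi_{\hat\jmath}-\rho^*\|_p^2
=\OP\Big(\Big(\frac{\log n}{nm}\Big)^{\sigma/(2\sigma+1)}+n^{-1/2}\Big).
\]
Both exponents are twice those of \cite{CP}.
\end{example}

\section{Proofs of formal statements}

We first record some elementary facts. The number $s_k(Q_u\rho^*)$ is nonincreasing in
$k$ and nondecreasing in $u$. Hence $\omega_k(\zeta)$ is nonincreasing in $k$. It is
also nondecreasing in $\zeta$, and
\[
\omega_k(\zeta)\le s_k(\rho),\qquad\omega_k(c\zeta)\le c\,\omega_k(\zeta)\quad(c\ge1).
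\]
In particular $\Omega(\delta)\le\|\rho\|_p$ and $\Omega(c\delta)\le c\,\Omega(\delta)$
for $c\ge1$. Since $\rho$ is compact and $Q_u\to0$ strongly as $u\to0$, we have
$\omega_0(\zeta)\to\omega_0(0)=0$ as $\zeta\to0$.

If $(x_k)$ is nonnegative and nonincreasing and $c\ge1$ is an integer, then
$\|(x_k)\|_{\ell_p}\le c\|(x_{ck})\|_{\ell_p}$. For nonincreasing $\eta$ this gives
\begin{equation}\label{eq:thin}
\big\|(\omega_k(\eta_k))_k\big\|_{\ell_p}\le2\big\|(\omega_{2k}(\eta_k))_k\big\|_{\ell_p}.
\end{equation}
Finally, let $\tilde\rho$ be self-adjoint, commute with $\R_0$, and satisfy
$\|\tilde\rho\|_\infty<1$. Gaussian innovations with covariance $\R_0(I-\tilde\rho^2)$
then give an ARH(1) process with autocorrelation $\tilde\rho$ and covariance $\R_0$.
All the processes in our lower bounds are of this type.

Put $\Xi=\hR_{-1}-\hR_0\rho^*=E_1^*-E_0\rho^*$, and let $\hat Q_u$ be the spectral
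projection of $\hR_0$ for the interval $[-u,u]$.

\begin{lemma}\label{lem:pert}
For all $k\ge0$ and $u>0$,
\[
s_{3k}(\Xi)\le e_k,\qquad s_{4k}(\hat Q_u\rho^*)\le s_k(Q_{5u}\rho^*)+e_k/u .
\]
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:fan} and $s_k(E_0)\le\bar s_k$. For the second,
let $W=\hat Q_u(I-Q_{5u})$ and
$G=\sum_{\lambda_j>5u}\lambda_j^{-1}\varphi_j\otimes\varphi_j$. Since $\R_0G=I-Q_{5u}$
and $WG=\hat Q_uG$,
\[
W=\hat Q_u(\hR_0-E_0)G=(\hR_0\hat Q_u)WG-\hat Q_uE_0G .
\]
We have $\|\hR_0\hat Q_u\|_\infty\le u$ and $\|G\|_\infty\le1/(5u)$, so iteration gives
the norm convergent series
\[
W=-\sum_{i\ge0}(\hR_0\hat Q_u)^i\hat Q_uE_0G^{i+1}.
\]
Let $j_i=\lfloor2^{-i}k\rfloor$. Then $\sum_ij_i\le2k$ and $j_i+1\ge2^{-i}(k+1)$. For
$j\le k$ we have $(j+1)^2s_j(E_0)\le(k+1)^2\bar s_k$, and therefore
$s_{j_i}(E_0)\le4^i\bar s_k$. Approximating the $i$-th term of the series by an operator
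of rank at most $j_i$, we get
\[
s_{2k}(W)\le\sum_{i\ge0}\frac{u^i\,4^i\,\bar s_k}{(5u)^{i+1}}=\frac{\bar s_k}u .
\]
Thus $s_{3k}(W\rho^*)\le\bar s_ks_k(\rho)/u\le e_k/u$. It remains to apply
\eqref{eq:fan} to $\hat Q_u\rho^*=\hat Q_uQ_{5u}\rho^*+W\rho^*$.
\end{proof}

\begin{lemma}\label{lem:level}
If $\zeta\ge e_k$ and $j=J(k,\zeta)$, then $s_{17k}(B_j-\rho^*)\le25\,\omega_k(\zeta)$.
\end{lemma}

\begin{proof}
Fix $u>0$ and put $x=s_k(Q_{5u}\rho^*)+\zeta/u$. By Lemma~\ref{lem:pert},
$s_{3k}(\Xi)\le\zeta$ and $s_{4k}(\hat Q_u\rho^*)\le x$. We bound the two terms in
\begin{equation}\label{eq:split}
B_j-\rho^*=\hR_0^\dag\Pi_j\Xi-(I-\Pi_j)\rho^* .
\end{equation}

The first term vanishes if $j=0$. If $j\ge1$, we claim that $\zeta/|\hat\mu_j|\le x$.
This is clear when $|\hat\mu_j|>u$. Otherwise $P=\Pi_N-\Pi_{j-1}$ satisfies
$P\hR_0=P\hR_0\hat Q_u$ and $\|P\hR_0\|_\infty=|\hat\mu_j|$. By minimality of $j$,
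\[
2\zeta<s_{7k}(P\hR_{-1})\le|\hat\mu_j|\,s_{4k}(\hat Q_u\rho^*)+s_{3k}(\Xi)
\le|\hat\mu_j|\,x+\zeta,
\]
which proves the claim. In all cases, $s_{3k}(\hR_0^\dag\Pi_j\Xi)\le x$.

For the second term, $I-\hat Q_u\le\Pi_N$ and $\hR_0\rho^*=\hR_{-1}-\Xi$ give
\[
(I-\Pi_j)\rho^*=(I-\Pi_j)\hat Q_u\rho^*
+\hR_0^\dag(I-\hat Q_u)(\Pi_N-\Pi_j)(\hR_{-1}-\Xi).
\]
Here $\|\hR_0^\dag(I-\hat Q_u)\|_\infty\le1/u$, and
$s_{10k}\big((\Pi_N-\Pi_j)(\hR_{-1}-\Xi)\big)\le3\zeta$ by the definition of $j$. Hence
$s_{14k}((I-\Pi_j)\rho^*)\le x+3\zeta/u\le4x$.

By \eqref{eq:split}, $s_{17k}(B_j-\rho^*)\le5x$. The infimum of $x$ over $u$ is at most
$5\,\omega_k(\zeta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sv}]
Put $\epsilon_m=25\,\omega_{k_m}(\eta_{k_m})$, which is nonincreasing in $m$. By
Lemma~\ref{lem:level}, $s_{17k_m}(T_m-\rho^*)\le\epsilon_m$. Hence
$s_{34k_j}(T_j-T_i)\le\epsilon_i+\epsilon_j$ for $i<j$, and so $v_m\le2\epsilon_m$.

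Fix $m\le L$, and let $i$ be the largest index with $m_i\le m$. By Step~2,
$v_{m_i}\le2v_m$. Since $T_{m_i}=T_0+\sum_{l<i}D_l$,
\[
\hat\Phi_z-\rho^*=(T_m-\rho^*)+(T_{m_i}-T_m)-\sum_{l<i}(D_l-S_l)+\sum_{l\ge i}S_l .
\]
The second term satisfies $s_{34k_m}(T_{m_i}-T_m)\le v_{m_i}$. The third has rank at
most $34\sum_{l\le m}k_l\le68k_m$. For the fourth,
\[
\|S_l\|_\infty=s_{34k_{m_{l+1}}}(D_l)\le v_{m_l}\le2^{i-l}v_{m_i}\qquad(l\ge i),
\]
so its operator norm is at most $2v_{m_i}$. As $17+34+68=119$, we obtain
\begin{equation}\label{eq:dyadic}
s_{119k_m}(\hat\Phi_z-\rho^*)\le\epsilon_m+3v_{m_i}\le13\epsilon_m
=325\,\omega_{k_m}(\eta_{k_m}).
\end{equation}
If $k\le k_L$, take the least $m$ with $k_m\ge k$. Then $k_m\le2k$, and the assertion
follows from \eqref{eq:dyadic} by monotonicity.

If $k>k_L$, then $k>N$. The range of $\hat\Phi_z$ is contained in that of $\Pi_N$, so
for every $u>0$
\[
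\hat\Phi_z-\rho^*=\Pi_N(\hat\Phi_z-\rho^*)-(I-\Pi_N)\hat Q_u\rho^* .
\]
The first term has rank at most $k$. Applying Lemma~\ref{lem:pert} to the second and
optimizing in $u$ gives $s_{5k}(\hat\Phi_z-\rho^*)\le5\,\omega_k(\eta_k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:opt}]
(a) If $q=\infty$, then $e_k\le\delta$ for all $k$, and we apply Theorem~\ref{th:sv}
with $\eta_k=\delta$. Let $q<\infty$. Jensen's inequality and
$\sum_{k\ge j}(k+1)^{-2}\le2/(2j+1)$ give $\sum_k\bar s_k^{\,q}\le2\|E_0\|_q^q$. Also
$\bar s_k\le\|E_0\|_\infty$. Hence $\sum_ke_k^q\le2\Delta_q^q\le2\delta^q$. Since $(e_k)$
is nonincreasing and $k_m-k_{m-1}=2^{m-1}$,
\[
\sum_{m=0}^L2^me_{k_m}^q\le2\sum_ke_k^q\le4\delta^q .
\]
The integers $h_m=\lceil(L+1)2^me_{k_m}^q/(4\delta^q)\rceil$ therefore sum to at most
$2(L+1)$. They define a vector $z^\circ\in\mathcal Z$ with $z^\circ_m\ge e_{k_m}$ for all $m$.

Every $z\in\mathcal Z$ is nonincreasing and satisfies $\sum_m2^mz_m^q\le8\delta^q$. Given
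$z\in\mathcal Z$, define
\[
\eta_k=z^\circ_m\vee z_m\quad(k_m\le k<k_{m+1},\ m\le L),\qquad
\eta_k=e_k\quad(k\ge k_{L+1}).
\]
This sequence is nonincreasing, dominates $(e_k)$, and has $\sum_k\eta_k^q\le18\delta^q$.
By Theorem~\ref{th:sv},
\[
\|\hat\Phi_{z^\circ\vee z}-\rho^*\|_p\le K:=238\cdot325\cdot18\,\Omega(\delta)
\qquad\text{for all }z\in\mathcal Z,
\]
including $z=z^\circ$. So the criterion in \eqref{eq:GL} is at most $2K$ at $z^\circ$,
hence also at $\hat z$, and
\[
\|\hat\Phi_{\hat z}-\rho^*\|_p\le\|\hat\Phi_{\hat z}-\hat\Phi_{\hat z\vee z^\circ}\|_p
+\|\hat\Phi_{\hat z\vee z^\circ}-\rho^*\|_p\le3K .
\]
Passing to a member of $\mathcal N(\R_0,\rho)$ can only decrease each $\omega_k$, so the
bound holds throughout that class. Finally, $\|\eta\|_{\ell_q}\le\delta$ implies
$\omega_k(\eta_k)\le\min\{s_k(\rho),\omega_0(\delta)\}$. Thus $\Omega(\delta)\to0$,
directly if $p=\infty$ and by dominated convergence otherwise.

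\smallskip
(b) Choose a nonincreasing $\eta\ge0$ with $\|\eta\|_{\ell_q}\le\delta$ and
$\|(\omega_k(\eta_k))\|_{\ell_p}\ge\frac89\Omega(\delta)$. Put
$x_k=\frac12\omega_{2k}(\eta_k)$. This sequence is nonincreasing,
$x_0\le\frac12\|\rho\|_\infty$, and $\|x\|_{\ell_p}\ge\frac29\Omega(\delta)$ by
\eqref{eq:thin}.

We consider only those $k$ with $x_k>0$. For them $\eta_k>0$, and we set
$u_k=\eta_k/x_k$. Taking $u=u_k$ in the definition of $\omega_{2k}(\eta_k)$ gives
$2x_k\le s_{2k}(Q_{u_k}\rho^*)+x_k$. Recursively, let $j_k$ be the least index outside
$\{j_0,\dots,j_{k-1}\}$ with $\lambda_{j_k}\le u_k$. Every $j$ with
$\lambda_{j_k}<\lambda_j\le u_k$ belongs to $\{j_0,\dots,j_{k-1}\}$, so
$Q_{u_k}-Q_{\lambda_{j_k}}$ has rank at most $k$. Therefore
\begin{equation}\label{eq:xk}
x_k\le s_{2k}(Q_{u_k}\rho^*)\le s_k(Q_{\lambda_{j_k}}\rho^*).
\end{equation}
Let $D=\sum_kx_k\,\varphi_{j_k}\otimes\varphi_{j_k}$. Then $\|D\|_p=\|x\|_{\ell_p}$, and
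$\|\R_0D\|_q\le\delta$ because $\lambda_{j_k}x_k\le\eta_k$. Removing the terms with $k<i$
and using \eqref{eq:xk}, we find
\[
s_i(Q_uD)\le\sup\{x_k:\ k\ge i,\ \lambda_{j_k}\le u\}\le s_i(Q_u\rho^*)
\qquad(i\ge0,\ u>0).
\]
Put $\kappa=1/(2\max(1,\|\rho\|_\infty))$. The operators $\pm\kappa D$ have norm at most
$1/4$, and are the autocorrelations of two processes in $\mathcal N(\R_0,\rho)$. Take
$\hR_1=0$ and any self-adjoint $\hR_0$ with $\|\hR_0-\R_0\|_q\le\delta$. For both
processes $\Delta_q\le\delta/2+\delta/4$. By the triangle inequality,
$F(\hR_0,0)$ is at distance at least $\kappa\|D\|_p\ge\frac29\kappa\,\Omega(\delta)$ from
one of $\pm\kappa D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}]
Write $\beta=a(\nu+1)+1/r-1/q>0$ and $\tau=\nu-\theta(\nu+1)\ge0$.

(a) Let $w_k=s_k(w)$. By \eqref{eq:fan}, $s_{2k}(\rho)\le\lambda_k^\nu w_k$, so
$\rho\in\Sch_p$ by H\"older's inequality. Also $s_{2k}(Q_u\rho^*)\le u^\nu w_k$. Hence
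\[
\omega_{2k}(\zeta)\le
\min\big\{2\,w_k^{1/(\nu+1)}\zeta^{\nu/(\nu+1)},\ \lambda_k^\nu w_k\big\}
\le2\,\zeta^\theta w_k^{1-\theta}\lambda_k^\tau .
\]
The last step bounds the minimum by the geometric mean that gives weight
$\theta(\nu+1)/\nu\in(0,1]$ to the first entry. By \eqref{eq:theta},
\[
\frac1{p_0}:=\frac\theta q+\frac{1-\theta}r+a\tau=a\nu+\frac1r-\theta\beta\ \ge\ \frac1p .
\]
Now \eqref{eq:thin}, the inequality $\|\cdot\|_{\ell_p}\le\|\cdot\|_{\ell_{p_0}}$ and
H\"older's inequality yield
$\Omega(\delta)\le4\,\delta^\theta\|w\|_r^{1-\theta}\|\R_0\|_{1/a}^\tau$. We conclude by
Theorem~\ref{th:opt}(a).

\smallskip
(b) The hypotheses give $\Delta_q=\OP(\gamma_n^{1/2})$. Write the bound in (a) as
$M\delta^\theta$. Since $\theta<1$, there is $i_0\ge0$ with $M2^{i\theta}\le2^{i-1}$ for
all $i\ge i_0$. Fix $j\ge i_0$. On the event $\{\Delta_q\le2^j\gamma_n^{1/2}\}$ we have
$\|\Psi_i-\rho^*\|_p\le2^{i-1}\gamma_n^{\theta/2}$ for all $i\ge j$. On this event,
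therefore, $\hat\jmath\le j$ and
\[
\|\Psi_{\hat\jmath}-\rho^*\|_p\le\|\Psi_{\hat\jmath}-\Psi_j\|_p+\|\Psi_j-\rho^*\|_p
\le2^{j+1}\gamma_n^{\theta/2}.
\]
For $j$ large, the probability of the event is arbitrarily close to one for all large $n$.

\smallskip
(c) To each $\delta\in(0,1]$ we associate numbers $d,\mu,x$. If $\theta=\nu/(\nu+1)$,
take $d=1$ and $\mu=\delta^{1/(\nu+1)}$. Otherwise take
$d=\lceil\delta^{-1/\beta}\rceil$ and $\mu=d^{-a}$. In both cases $x=\mu^\nu d^{-1/r}\le1$
satisfies
\begin{equation}\label{eq:block}
d\mu^{1/a}\le1,\qquad\mu x\,d^{1/q}\le\delta,\qquad
x\,d^{1/p}\ge2^{-\beta\theta}\delta^\theta .
\end{equation}
Choose $n_1<n_2<\cdots$ such that $\delta_i=\gamma_{n_i}^{1/2}\le1$ is decreasing and
\[
2^{-i(\nu+1)-\beta\theta}\,\delta_i^\theta\ge i\,b_{n_i}^{1/2}.
\]
Let $d_i,\mu_i,x_i$ correspond to $\delta_i$. Take mutually orthogonal projections $P_i$
of rank $d_i$ with $\sum_{i\ge1}P_i=I$. For signs $\xi_i$ to be chosen, set
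\[
\R_0=\sum_i2^{-i}\mu_iP_i,\qquad w=\sum_i\xi_i2^{-i}d_i^{-1/r}P_i,\qquad
\rho=\R_0^\nu w=\sum_i\xi_i2^{-i(\nu+1)}x_iP_i .
\]
Then $\R_0\in\Sch_{1/a}$ is injective, $\|w\|_r\le1$ and $\|\rho\|_\infty\le1/2$. So these
operators define a Gaussian ARH(1) process satisfying Condition~\ref{cond}.

Let $\hR_{1,n_i}=\R_1\sum_{l<i}P_l$, and let $\hR_{1,n}=\R_1$ for all other $n$. By
\eqref{eq:block}, $\|\hR_{1,n_i}-\R_1\|_q\le\sum_{l\ge i}2^{-l}\delta_l\le\delta_i$. The
operator $F_{n_i}(\R_0,\hR_{1,n_i})$ depends on the signs only through
$\xi_1,\dots,\xi_{i-1}$. By the triangle inequality we can thus choose $\xi_i$
recursively so that
\[
\big\|P_i\big(F_{n_i}(\R_0,\hR_{1,n_i})-\rho^*\big)P_i\big\|_p
\ge2^{-i(\nu+1)}x_id_i^{1/p}\ge i\,b_{n_i}^{1/2}.
\]
Compression by $P_i$ does not increase the norm, and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:filter}]
Put $b=1+(1/p-1/q)_+$, $d=\lceil\delta^{-1/(\nu'+b)}\rceil$ and $\mu=1/(4d)$. Take
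orthogonal subspaces $U,V$ of dimension $d$, and an injective covariance $\R_0$ of trace at
most one that equals $\mu I$ on $U\oplus V$. Choose self-adjoint operators $w$ supported on
$U$ and $E_1$ supported on $V$ such that
\[
\|w\|_r=1,\quad\|w\|_p=d^{(1/p-1/r)_+},\qquad
\|E_1\|_q=\delta,\quad\|E_1\|_p=\delta\,d^{(1/p-1/q)_+}.
\]
Each can be taken to be a multiple of a projection of rank $1$ or $d$. Let
$\rho=\R_0^\nu w=\mu^\nu w$ and $\hR_1=\R_1+E_1$. With $y=\mu f(\mu)$,
\[
f(\R_0)\hR_{-1}-\rho^*=(y-1)\rho+yE_1/\mu .
\]
The two terms act on orthogonal subspaces, and $\max(|y-1|,|y|)\ge1/2$. The $p$-norm is
therefore at least
\[
\tfrac12\min\{4^{-\nu}d^{-\nu'},\ 4\delta d^{\,b}\}\ge\tfrac12\,8^{-\nu}\delta^{\theta'} .
\]

It remains to compare $\theta'$ with the two entries of \eqref{eq:theta}. If $r<p<q$, then
$b>1$ and $\theta'=\nu/(\nu+b)$. The entries are $\nu/(\nu+1)$ and $(\nu+h)/(\nu+b+h)$ with
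$h=1/r-1/p>0$, and both exceed $\theta'$. If $q<p<r$, then $\nu'<\nu$ and
$\theta'=\nu'/(\nu'+1)$. The entries are $\nu/(\nu+1)$ and $\nu'/(\nu'+1+1/p-1/q)$, and again
both exceed $\theta'$.
\end{proof}

\end{document}
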